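# Entropic Smoothing Makes Robust Alignment Nonparametric: Minimax Rates over the Sinkhorn Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust versions of direct preference optimization (DPO) protect a policy against shifts in preference data. Sinkhorn-DPO was introduced to improve the $n^{-1/4}$ parameter guarantee of Wasserstein-DPO to nearly $n^{-1/2}$. Its ambiguity set is a ball for the standard entropic transport cost, whose entropy term is a mutual information. Its analysis, however, uses the dual of a different problem, in which the entropic reference measure is frozen. We determine the minimax rate for the ball itself. Consider any Hölder cost on a compact finite-dimensional prompt space, plus a sufficiently large fixed penalty for changing responses or labels. Up to logarithmic factors, the minimax squared error for the robust policy parameter is
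$$\min_{m\ge1}\{m/n+d_m/\sqrt n\},$$
where $d_m$ is the $m$-th Kolmogorov width of the Gibbs kernel. The empirical robust minimizer attains this rate. No estimator improves on it, even with two policy parameters, full coverage and a nondegenerate dual. For the cost $\|s-s'\|_2^p$ in dimension $D$, the parameter rate is $n^{-(D+p)/(3D+2p)}$, unless $p$ is an even integer, in which case it is $n^{-1/2}$. For the squared Euclidean cost in high dimension it is $n^{-1/4}$. Some bounded metric costs admit no polynomial rate.

## 1 Introduction

Reinforcement learning from human feedback aligns language models using pairwise comparisons, and DPO reduces this task to a single logistic loss (Rafailov et al., 2023). The users of a deployed model may differ from the population that supplied the comparisons. Distributionally robust optimization (DRO) addresses this by minimizing the worst expected loss over a ball of distributions.

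Xu et al. (2025) introduced Wasserstein-DPO (WDPO), proved an $O(n^{-1/4})$ parameter bound, and asked for faster rates. Sahu & Wells (2025) reported parametric rates through localization. Entropic regularization offered another route, since entropic transport costs can be estimated at rate $n^{-1/2}$ (Genevay et al., 2019; Mena & Niles-Weed, 2019). Wang et al. (2026) developed Sinkhorn DRO with a fixed reference measure. Azizian et al. (2023) and Birrell & Shen (2026) gave generalization bounds for related regularized models.

Our starting point is Sinkhorn-DPO (Anonymous, 2027). That paper defines its ball using relative entropy with respect to the product of the two marginals, as is standard in optimal transport. It then applies the dual formula of Wang et al. (2026), where a fixed measure $\nu$ takes the place of the adversary's marginal, and obtains the rate $\sqrt{\log n/n}$. The two regularizations define different geometries, as Guo (2026) also notes. In fact, the standard ball is the union of the fixed-reference balls over all $\nu$. This leaves the motivating question open: how fast can the policy that is robust over the Sinkhorn ball be learned?

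The adversary's choice of $\nu$ is a nonparametric maximum likelihood problem for a mixture. This link is known from rate–distortion theory and deconvolution (Csiszár, 1974; Rigollet & Weed, 2018), and Yang et al. (2023) used it to bound the error of empirical rate–distortion values. We show that the difficulty of this infinite-dimensional problem passes to the finite-dimensional policy parameter.

We make three contributions. First, we give the saddle-point dual of the Sinkhorn ball and a stability theorem for its solutions. Second, we characterize the minimax rate, cost by cost, through low-rank approximation of the Gibbs kernel. The main work is a lower bound that assumes no smoothness, locality or symmetry of the kernel. Third, we compute the rate for standard costs. The lower bound uses moment matching in the manner of Lepski et al. (1999) and Cai & Low (2011). The new step extracts many nearly independent on/off decisions for the adversary from an arbitrary kernel, and makes one policy coordinate record their sum.

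## 2 Problem Formulation

Let $\mathcal S$ be a Polish prompt space and $\mathcal A$ a finite response set. An observation is $z=(s,b)\in\mathcal Z$, where $b=(a_1,a_2,y)\in\mathcal A^2\times\{0,1\}$ is its *type*. Policies are log-linear, with a known measurable feature map $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfying $\|\psi\|_2\le1$, and parameter in $\Theta=\{\|\theta\|_2\le B\}$. We take the reference parameter to be zero. For $\beta>0$, the DPO loss is
$$\ell(z;\theta)=\varphi(\beta\,\theta^\top u(z)),\qquad \varphi(t)=\log(1+e^{-t}),\qquad u(z)=(2y-1)\big(\psi(s,a_1)-\psi(s,a_2)\big).$$
It lies in $[0,\bar\ell]$, where $\bar\ell=\varphi(-2\beta B)$.

Fix $\epsilon>0$ and a measurable cost $c:\mathcal Z^2\to[0,\bar c]$. With $H$ denoting relative entropy, define
$$W_\epsilon(Q,P)=\inf_{\pi\in\Pi(P,Q)}\Big\{\int c\,d\pi+\epsilon H(\pi\,\|\,P\otimes Q)\Big\},\qquad F_P(\theta)=\sup_{Q:\,W_\epsilon(Q,P)\le\rho}\mathbb E_Q\,\ell(\cdot;\theta).$$
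This is objective (1) of Anonymous (2027). Our target is $\theta^\star(P)=\arg\min_\Theta F_P$. Given the empirical law $P_n$ of $n$ independent samples from $P$, let $\hat\theta_n$ be a measurable minimizer of $F_{P_n}$. If the empirical ball is empty or there is no minimizer, set $\hat\theta_n=0$.

Let $k=e^{-c/\epsilon}$ be the Gibbs kernel. For $\omega=(\theta,\lambda)\in\Theta\times(0,\infty)$ and $\nu\in\mathcal P(\mathcal Z)$, put
$$f_\nu(x)=\int k(x,z)\,e^{\ell(z;\theta)/(\lambda\epsilon)}d\nu(z),\qquad \mathcal L_P(\omega,\nu)=\lambda\rho+\lambda\epsilon\,\mathbb E_P\log f_\nu,\qquad \mathcal L_P(\omega)=\sup_\nu\mathcal L_P(\omega,\nu).$$

**Proposition 2.1 (Dual reformulation).** *The function $\mathcal L_P(\omega,\nu)$ is convex in $\omega$ and concave in $\nu$. If $\rho>\rho_{\min}(P):=\inf_QW_\epsilon(Q,P)$, then $F_P(\theta)=\inf_{\lambda>0}\mathcal L_P(\theta,\lambda)$.*

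The proof is in Appendix A.1. Omitting the supremum over $\nu$ gives the fixed-reference objective analyzed by Anonymous (2027).

## 3 Theoretical Properties of the Profiled Objective

The fixed-reference analysis assumes an active constraint, feature coverage and a nonconstant loss. We use quantitative forms of these three conditions, imposed at the solution.

**Definition 3.1 (Regularity).** Let $\mu\in(0,1)$. A pair $(\omega,\nu)$ is *$\mu$-nondegenerate* if
$$\mu\le\lambda\le1/\mu,\qquad \mathbb E_\nu[uu^\top]\succeq\mu I,\qquad \operatorname{Var}_\nu\ell(\cdot;\theta)\ge\mu .$$
A law $P$ is *$\mu$-regular* if $\mathcal L_P$ has a $\mu$-nondegenerate saddle point $(\omega^\star,\nu^\star)$.

**Theorem 3.2 (Stability).** *Let $(\omega',\nu)$ be $\mu$-nondegenerate and let $P$ be any law. Put $\Gamma=\mathcal L_P(\omega')-\mathcal L_P(\omega',\nu)$, and suppose that for some $\Delta\ge0$,*
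$$\langle\nabla_\omega\mathcal L_P(\omega',\nu),\,\omega-\omega'\rangle\ge-\Delta\|\omega-\omega'\|_2\quad\text{for all }\omega .$$
*There are $\Delta_0,C>0$, depending only on $(\beta,B,\epsilon,\bar c,\mu)$, with the following property. If $\Delta+\sqrt\Gamma\le\Delta_0$, then $\rho>\rho_{\min}(P)$, the function $\mathcal L_P(\cdot)$ attains its minimum, and all its minimizers lie within $C(\Delta+\sqrt\Gamma)$ of $\omega'$. Their $\theta$-components are exactly the minimizers of $F_P$.*

**Proposition 3.3 (Regular solutions).** *If $P$ is $\mu$-regular, then the $\theta$-component of $\omega^\star$ is the unique minimizer of $F_P$, and $\nu^\star$ is a worst-case distribution for it. At $\omega^\star$,*
$$\mathbb E_P[f_\nu/f_{\nu^\star}]\le1\qquad\text{for every }\nu.\tag{1}$$

Both results are proved in Appendix A.1.

## 4 Finite-Sample Statistical Guarantees

Define the Kolmogorov widths of a kernel by
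$$d_m(k)=\sup_\zeta\ \inf_{\dim V\le m}\ \sup_z\ \operatorname{dist}_{L^2(\zeta)}\big(k(\cdot,z),V\big),$$
where $\zeta$ ranges over finitely supported probability measures and $V$ over linear subspaces of $L^2(\zeta)$. Let $\mathcal N_n(k)$ be the least size of a subset of $\{k(\cdot,z)\}_z$ that is a $1/n$-net in the supremum norm.

**Theorem 4.1 (Upper bound).** *For every bounded cost and every $\mu$-regular $P$,*
$$\mathbb E\|\hat\theta_n-\theta^\star(P)\|_2^2\le C\min_{m\ge1}\Big\{\frac mn+d_m(k)\sqrt{\frac{\log(2\mathcal N_n(k))}{n}}\Big\}$$
*whenever $\mathcal N_n(k)<\infty$. If $k$ is a positive semidefinite kernel, the left side is at most $C/\sqrt n$. The constant depends only on $(\beta,B,\epsilon,\bar c,\mu)$.*

The proof is in Appendix A.2. For the converse we use costs that charge separately for changing the prompt and changing the type.

**Assumption 4.2 (Prompt cost with a type penalty).** *We have $|\mathcal A|\ge4$ and $c((s,b),(s',b'))=c_0(s,s')+\kappa\mathbf 1\{b\ne b'\}$, where $c_0:\mathcal S^2\to[0,\bar c_0]$ is measurable. The penalty satisfies $\kappa\ge\kappa_0(\beta,B,\epsilon,\bar c_0)$, with $\kappa_0$ given in (6).*

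Write $k_0=e^{-c_0/\epsilon}$. For a fixed cost, the minimax risk is
$$\mathcal R_n=\sup_{d,\psi,\rho}\ \inf_{\tilde\theta}\ \sup_{P\ \mu\text{-regular}}\big(\mathbb E_P\|\tilde\theta-\theta^\star(P)\|_2^2\big)^{1/2}.$$
The estimator $\tilde\theta$ knows $c$, $\psi$ and $\rho$, and may use the $n$ samples in any way.

**Theorem 4.3 (Minimax rate over the Sinkhorn ball).** *Suppose Assumption 4.2 holds, and let*
$$\Phi_n=\min_{m\ge1}\Big\{\frac mn+\frac{d_m(k_0)}{\sqrt n}\Big\}.$$
*There are an absolute constant $C_0$, and constants $\mu_0,n_0$ depending only on $(\beta,B,\epsilon,\bar c_0,\kappa)$, such that for all $\mu\le\mu_0$ and $n\ge n_0$,*
$$\mathcal R_n^2\ge(\log n)^{-C_0}\,\Phi_n .$$
*This bound already holds with $d=2$. If $\log\mathcal N_n(k_0)=O(\log n)$, as for every Hölder cost on a compact subset of $\mathbb R^D$, then $\hat\theta_n$ achieves*
$$\mathcal R_n^2=O\big(\sqrt{\log n}\;\Phi_n\big).$$

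The proof is in Appendices A.3–A.5. Under the covering condition, widths $d_m\asymp m^{-w}$ give the rate $n^{-(1+2w)/(4+4w)}$ up to logarithms. The rate is $n^{-1/2+o(1)}$ exactly when the widths decay faster than every polynomial.

**Remark 4.4 (Where the slow rate comes from).** With a frozen reference, the dual objective is the expectation of a fixed convex function of $\omega$. The same holds for WDPO, whose dual is $\lambda\rho+\mathbb E_P\sup_z\{\ell(z;\theta)-\lambda c(x,z)\}$. In both cases, quadratic growth in $(\theta,\lambda)$ gives the rate $n^{-1/2}$ for every bounded cost by standard M-estimation (van der Vaart, 1998, Section 5.8). No smoothness is needed. Regular laws have the same quadratic growth over the Sinkhorn ball, by (4) below. What differs is the supremum over $\nu$ outside the expectation, and that supremum is created by the entropic term.

## 5 Rates for Standard Transport Costs

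We write $\approx$ for equality up to a power of $\log n$.

**Theorem 5.1.** *Suppose Assumption 4.2 holds and $\mu\le\mu_0$ is fixed. The minimax risk is as follows, with constants independent of $D$ in (c) and (d).*

| | Prompt space | Cost $c_0(s,s')$ | $\mathcal R_n$ |
|---|---|---|---|
| (a) | $[0,1]^D$, $D$ fixed | $\Vert s-s'\Vert_2^p$, $p>0$ not an even integer | $\approx n^{-(D+p)/(3D+2p)}$ |
| (b) | $[0,1]^D$, $D$ fixed | $\Vert s-s'\Vert_2^p$, $p=2,4,\dots$ | $\approx n^{-1/2}$ |
| (c) | Euclidean unit ball, $D>\sqrt n$ | $\Vert s-s'\Vert_2^p$, $0<p\le2$ | $\approx n^{-1/4}$ |
| (d) | $[-1,1]^D$, $D>n$ | $\Vert s-s'\Vert_\infty$ | $\ge(\log n)^{-C}$ |

*Part (c) also holds on the unit ball of $\ell^2$, and part (d) on the unit ball of the space of null sequences.*

The proof is in Appendix A.6. For the ordinary Euclidean distance, the exponent in (a) is $2/5$ when $D=1$ and decreases to $1/3$ as $D$ grows.

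**Remark 5.2 (Squared feature distance).** The experiments of Anonymous (2027) use the squared distance between the feature differences $\psi(s,a_1)-\psi(s,a_2)$, plus a label penalty. For fixed $d$, Theorem 4.1 and the polynomial approximation in the proof of (b) give $\mathbb E\|\hat\theta_n-\theta^\star\|_2^2=O((\log n)^d/n)$. A near-parametric rate therefore holds over the standard ball for that cost, because its kernel is analytic in a fixed number of variables.

## 6 Conclusion

The statistical price of robustness over the Sinkhorn ball is set by the approximate rank of the Gibbs kernel. It is nonparametric even for the Euclidean distance on an interval, and for the squared cost in high dimension the rate $n^{-1/4}$ is optimal.

Our bounds match only up to logarithms, and their constants can be exponential in $1/\epsilon$. The lower bounds are minimax statements: the hard features, radii and laws vary with $n$ while the regularity constants stay fixed. They require Assumption 4.2, and they do not restrict the nominal labels to follow a Bradley–Terry model. They do not contradict parametric rates for the fixed-reference objective.

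## A Additional Theoretical Details

Constants $C$ may change from line to line. In A.1–A.2 they depend only on $(\beta,B,\epsilon,\bar c,\mu)$. In A.3–A.5 they depend only on $(\beta,B,\epsilon,\bar c_0,\kappa)$, and $n$ is large in terms of these quantities. In A.6 they may also depend on $p$, and on $D$ in parts (a) and (b).

### A.1 Duality and stability

*Proof of Proposition 2.1.* If $\pi$ has marginals $P$ and $Q$, then $H(\pi\|P\otimes\nu)=H(\pi\|P\otimes Q)+H(Q\|\nu)$. Hence $W_\epsilon(Q,P)$ is the infimum over $(\pi,\nu)$ of the jointly convex function $\int c\,d\pi+\epsilon H(\pi\|P\otimes\nu)$, and so it is convex in $Q$. The Gibbs variational formula gives
$$\lambda\epsilon\log f_\nu(x)=\sup_Q\big\{\mathbb E_Q[\ell-\lambda c(x,\cdot)]-\lambda\epsilon H(Q\|\nu)\big\},$$
with maximizer $Q_x(dz)=k(x,z)e^{\ell(z;\theta)/(\lambda\epsilon)}\nu(dz)/f_\nu(x)$. This proves convexity in $\omega$. Concavity in $\nu$ is clear. Integrating in $x$ and maximizing over $\nu$ gives
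$$\mathcal L_P(\omega)=\lambda\rho+\sup_Q\{\mathbb E_Q\ell-\lambda W_\epsilon(Q,P)\}.\tag{2}$$
Lagrange duality under Slater's condition shows that $F_P(\theta)$ is the infimum of (2) over $\lambda\ge0$. Since $0\le W_\epsilon\le\bar c$, the right side of (2) is Lipschitz in $\lambda$, so $\lambda=0$ can be omitted. ∎

Let $\tilde\nu=\int Q_x\,dP(x)$. Differentiation under the bounded integrals gives
$$\nabla_\theta\mathcal L_P(\omega,\nu)=\mathbb E_{\tilde\nu}\nabla_\theta\ell,\qquad \partial_\lambda\mathcal L_P(\omega,\nu)=\rho+\epsilon\,\mathbb E_P\log f_\nu-\lambda^{-1}\mathbb E_{\tilde\nu}\ell .\tag{3}$$

*Proof of Theorem 3.2.* As in Proposition A.4 of Anonymous (2027), the second derivative of $\omega\mapsto\lambda\epsilon\log f_\nu(x)$ in direction $(v,l)$ is
$$\mathbb E_{Q_x}[v^\top\nabla^2_\theta\ell\,v]+(\lambda\epsilon)^{-1}\operatorname{Var}_{Q_x}\big(v^\top\nabla_\theta\ell-l\ell/\lambda\big).$$
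On a ball of constant radius $t_0$ about $\omega'$, we have $\lambda\ge\mu/2$, $\operatorname{Var}_\nu\ell\ge\mu/2$ and $dQ_x/d\nu\ge1/C$. The first term is therefore at least $\|v\|_2^2/C$. The second is nonnegative and is also at least $l^2/C-C\|v\|_2^2$. Thus $\mathcal L_P(\cdot,\nu)$ is $\sigma$-strongly convex on this ball, for a constant $\sigma>0$. For $t=\|\omega-\omega'\|_2\le t_0$,
$$\mathcal L_P(\omega)\ge\mathcal L_P(\omega,\nu)\ge\mathcal L_P(\omega')-\Gamma-\Delta t+\sigma t^2/2.\tag{4}$$

For small $\Delta_0$, (4) and convexity give $\mathcal L_P(\omega)\ge\mathcal L_P(\omega')+\sigma t_0t/4$ whenever $t\ge t_0$. By (2), $\mathcal L_P(\omega)\le\bar\ell+\lambda(\rho-\rho_{\min}(P))$. Letting $\lambda\to\infty$ shows that $\rho>\rho_{\min}(P)$.

The function $\mathcal L_P(\cdot)$ is continuous, and every minimizing sequence eventually lies in the compact ball. So its minimum is attained, and Proposition 2.1 identifies the minimizers of $F_P$. The distance bound follows from (4). ∎

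*Proof of Proposition 3.3.* Uniqueness is Theorem 3.2 with $\Delta=\Gamma=0$. Inequality (1) is first-order optimality of $\nu^\star$ along the segment toward $\nu$. Taking $\nu=\delta_z$ shows that $d\tilde\nu^\star/d\nu^\star\le1$, so $\tilde\nu^\star=\nu^\star$.

The measure $\pi=P(dx)Q_x(dz)$ therefore couples $P$ and $\nu^\star$. The equation $\partial_\lambda\mathcal L_P=0$ reads $\int c\,d\pi+\epsilon H(\pi\|P\otimes\nu^\star)=\rho$. Hence $\nu^\star$ is feasible, and $F_P(\theta^\star)=\mathcal L_P(\omega^\star,\nu^\star)=\mathbb E_{\nu^\star}\ell(\cdot;\theta^\star)$. ∎

### A.2 Proof of Theorem 4.1

Apply Theorem 3.2 to $P_n$ at $(\omega^\star,\nu^\star)$, with $\Delta=\|\nabla_\omega(\mathcal L_{P_n}-\mathcal L_P)(\omega^\star,\nu^\star)\|_2$. This is the norm of an average of bounded centered vectors, so $\mathbb E\Delta^2\le C/n$. When $\Delta+\sqrt\Gamma>\Delta_0$, use $\|\hat\theta_n-\theta^\star\|_2\le2B$. It follows that
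$$\mathbb E\|\hat\theta_n-\theta^\star\|_2^2\le C/n+C\,\mathbb E\sup_pP_n\log p,$$
where $p$ ranges over the ratios $f_\nu/f_{\nu^\star}$. These take values in $[1/C,C]$.

We use offset symmetrization (Liang et al., 2015). Put $Y=\log p$. For a constant $a>0$ we have $Y\le p-1-2aY^2$, so (1) gives $PY\le-2aPY^2$. Therefore
$$P_nY\le(P_n-P)(Y+aY^2)-a(P_n+P)Y^2 .$$
Introduce a ghost sample and independent signs $\sigma_i$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Then
$$\mathbb E\sup_pP_nY\le2\,\mathbb E\sup_p\{\langle\sigma,Y+aY^2\rangle_n-a\|Y\|_n^2\}\le C\,\mathbb E\sup_p\{\langle\sigma,p-1\rangle_n-\|p-1\|_n^2/C\}.$$
The last step uses $|Y|\ge|p-1|/C$ and the contraction inequality, which remains valid with an arbitrary additive term inside the supremum (Meir & Zhang, 2003).

Condition on the sample. Choose $V$ of dimension at most $m$ that approximates every $k(\cdot,z)$ within $d_m(k)$ in $L^2(P_n)$. Let $\Pi$ project onto $\operatorname{span}(1,V/f_{\nu^\star})$. The last supremum is at most
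$$C\|\Pi\sigma\|_n^2+C\sup_z\big|\langle\sigma,(I-\Pi)(k(\cdot,z)/f_{\nu^\star})\rangle_n\big|.$$
The first term has expectation at most $C(m+1)/n$. The residuals in the second have norm at most $Cd_m(k)$. Passing to a $1/n$-net and using the sub-Gaussian maximal inequality bounds its expectation by $Cd_m(k)\sqrt{\log(2\mathcal N_n(k))/n}+C/n$.

If $k$ is positive semidefinite, write $k(x,z)=\langle\phi(x),\phi(z)\rangle$ with $\|\phi\|\le1$. By (1),
$$P_n\log p\le(P_n-P)p\le C\|(P_n-P)(\phi/f_{\nu^\star})\|,$$
and the right side has expectation at most $C/\sqrt n$. ∎

### A.3 A family of hard instances

Throughout, $L=\log n$ and $\xi=L^{-8}$. We use $d=2$. The first policy coordinate sets the losses seen by the adversary, and the second records its decisions.

**Anchors.** Fix a prompt $s_0$ and four responses $a^\circ,a^0,a^+,a^-$. For $i\in\{0,+,-\}$, let $b_i=(a^i,a^\circ,1)$, and call $z_i=(s_0,b_i)$ an *anchor*. Put $\iota=e^{-\kappa/\epsilon}$. The choice (6) below ensures $\iota\le1/16$. Given a finitely supported law $\zeta$ on $\mathcal S$, set
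$$P_\circ=\tfrac14\big(\delta_{z_0}+\delta_{z_+}+\delta_{z_-}+\zeta\otimes\delta_{b_0}\big),\qquad f_\circ=\sum_ik(\cdot,z_i),\qquad g_z=k(\cdot,z)/f_\circ,\qquad q_z=\langle g_z,1\rangle .$$
Functions are restricted to the support of $P_\circ$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_\circ)$. There $f_\circ(s,b)=(1+2\iota)k_0(s,s_0)$, and the three anchor functions $g_{z_i}$ sum to $1$. Whatever $\zeta$ is,
$$q_{z_0}=\frac{1+\iota}{2(1+2\iota)}>q_+:=q_{z_\pm}=\frac{1+3\iota}{4(1+2\iota)}\ge\frac14 .$$

Let $M=(1-\iota)I+\iota\mathbf 1\mathbf 1^\top$, indexed by $\{0,+,-\}$. Define bounded functions $e_\pm$, supported on the anchors, by $P_\circ(z_i)e_\pm(z_i)=(1+2\iota)(M^{-1})_{i,\pm}$. Then $\langle e_\pm,g_{z_\pm}\rangle=1$, and $e_\pm$ is orthogonal to $g_{z_\mp}$ and to every $g_z$ of type $b_0$. Direct computation gives
$$r_0:=g_{z_+}-g_{z_-}=\frac{1-\iota}{1+2\iota}(\mathbf 1_{z_+}-\mathbf 1_{z_-})=\sigma_0(e_+-e_-),\qquad \sigma_0=\frac{(1-\iota)^2}{4(1+2\iota)^2}\le q_+ .$$

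**The first feature.** Let $J$ be a finite set of points of type $b_0$ other than $z_0$, and let $I=J\cup\{z_0,z_+,z_-\}$. We prescribe $u=(u_1,u_2)$ on the three types by setting $\psi(s,a^i)=u(s,b_i)$, with $\psi=0$ for all other responses.

Write $\theta^\vartheta=(B/2,\vartheta)$. The loss at $\theta^0$ depends only on $u_1$. For a constant $\lambda_0$, choose $u_1$ so that
$$\ell(z;\theta^0)=\begin{cases}\ell_c-\lambda_0\epsilon\log q_z,& z\in I,\\ \ell(z_i;\theta^0)-\lambda_0(2\bar c_0+1),& z\notin I\text{ of type }b_i.\end{cases}\tag{5}$$
Here $\ell_c$ lies between $\log2+\lambda_0\epsilon\log q_+$ and $\log2+\lambda_0\epsilon\log q_{z_0}$. Since $q_z\in[e^{-\bar c_0/\epsilon}/4,\,e^{\bar c_0/\epsilon}]$, all these losses are within $C(\epsilon,\bar c_0)\lambda_0$ of $\log 2$. Fix $\lambda_0=\lambda_0(\beta,B,\epsilon,\bar c_0)$ so small that $|u_1|\le1/2$ suffices. Then define
$$\bar h=\frac{2\bar\ell}{\lambda_0\epsilon},\qquad \kappa_0=\bar c_0+\epsilon(\bar h+\log16).\tag{6}$$

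The derivative $\partial_1\ell(z;\theta^0)$ has the sign of $\ell(z;\theta^0)-\log2$. So $\sum_iq_{z_i}\partial_1\ell(z_i;\theta^0)$ is negative at the lower endpoint for $\ell_c$ and positive at the upper one. Fix $\ell_c$ so that this sum vanishes. Then
$$\ell(z_0;\theta^0)<\log2<\ell(z_\pm;\theta^0),$$
and these three numbers do not depend on $n$, $\zeta$ or $J$. The second feature will satisfy $|u_2|\le1/2$, so that $\|\psi\|_2\le1$.

Let $\Omega$ be a closed ball of constant radius about $(\theta^0,\lambda_0)$, contained in $\operatorname{int}\Theta\times[\lambda_0/2,2\lambda_0]$, on which every loss is within $\lambda_0/2$ of its value at $\theta^0$.

**Lemma A.1.** *If $P\ll P_\circ$ and $\omega\in\Omega$, then $\mathcal L_P(\omega)=\max_{\nu\in\mathcal P(I)}\mathcal L_P(\omega,\nu)$.*

*Proof.* If $z\notin I$ has type $b_i$, then $\ell(z;\theta)\le\ell(z_i;\theta)-\lambda\bar c_0$, so $f_{\delta_z}\le f_{\delta_{z_i}}$. If $z$ has any other type, then $f_{\delta_z}\le\iota e^{\bar h}\le\frac13e^{-\bar c_0/\epsilon}\le\frac13\sum_if_{\delta_{z_i}}$. Moving all mass outside $I$ to the anchors therefore cannot decrease $f_\nu$. ∎

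**Switches.** In the next definition, $r_j$ is a direction in which the adversary can move its mixture, and $e_j$ certifies that it cannot move in the opposite direction.

**Definition A.2.** A *switch system* of size $N\le n$ consists of $\zeta$ and $J$ as above, functions $r_j,e_j$ for $1\le j\le N$, numbers $\eta,\alpha>0$, and weights $\bar w\in\mathbb R_+^J$. Write $r(x)=\sum_{j=1}^N x_jr_j$, $e(x)=\sum_{j=1}^N x_je_j$ and $\delta=\eta\alpha\sqrt N$. We require the following.

- **(S1)** $\langle e_i,r_j\rangle=\mathbf 1\{i=j\}$. Also $\langle e_j,g_z\rangle\ge0$ on $I$, with equality at the anchors and wherever $\bar w_z>0$.
- **(S2)** For all $x$, $\|r(x)\|\le2\eta\|x\|_2$ and $\|r(x)-\eta^2e(x)\|\le C\xi\eta\|x\|_2$. Each $r_j$ is orthogonal to $1$ and to $\log f_\circ$.
- **(S3)** $\|\bar w\|_1\le C\xi$. If $x_1,\dots,x_N$ are i.i.d. in $[0,\alpha]$, then with probability at least $1-n^{-2}$ the vector $x$ is *good*. This means that some $w'\in\mathbb R^{J\cup\{z_0\}}$ has $\|w'\|_1\le C\xi$, has $\bar w+w'\ge0$ on $J$, and satisfies
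$$\sum_z w'_zg_z=r(x),\qquad \sum_z w'_zq_z\log q_z=\sum_z w'_zq_z\partial_1\ell(z;\theta^0)=0 .$$
- **(S4)** $\eta\alpha\sqrt n\le1/8$ and $1/n\le\delta\le C\xi$. Also $\|r(v)\|_\infty\le C\xi$ for $v\in[-\alpha,\alpha]^N$.

We also allow the *empty system*, with $N=0$, $J=\emptyset$, $\zeta=\delta_{s_0}$ and $\delta=n^{-1/2}$. For it, all terms indexed by $j$ or $J$ below are absent.

Given a switch system, put $\tau=\sqrt\xi\,\delta$ and $\gamma=\sqrt\xi\,\eta/\sqrt N$, so that $\gamma N\alpha=\tau$. Set $u_2(z_\pm)=\pm1/2$. Define $u_2$ on $J$ by
$$q_z\,\partial_2\ell(z;\theta^0)=\gamma\langle e(\mathbf 1),g_z\rangle,\tag{7}$$
and set $u_2=0$ at the remaining points of the three types. By (S2), $\gamma\|e(\mathbf 1)\|\le3\sqrt\xi$, so $|u_2|\le C\sqrt\xi$ on $J$.

Extend $\bar w$ to $w^0\in\mathbb R^I$, with $w^0_{z_+}=w^0_{z_-}$, by solving
$$\sum_zw^0_zq_z=1,\qquad\sum_zw^0_zq_z\partial_1\ell(z;\theta^0)=0 .\tag{8}$$
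This $2\times2$ system has constant coefficients. It is nonsingular because $\partial_1\ell$ has opposite signs at $z_0$ and $z_\pm$. When $\bar w=0$, all anchor weights equal $1$, so in general they are $1+O(\xi)$. Put
$$U_0=\sum_zw^0_zg_z,\qquad \rho=-\epsilon\langle U_0,\log(f_\circ U_0)\rangle-\epsilon\sum_zw^0_zq_z\log q_z .\tag{9}$$

The features and radius are now fixed. For $v\in[-\alpha,\alpha]^N$ and $v_0\in[0,\tau]$, let $P_{v,v_0}$ have density
$$p=U_0+r(v)+v_0r_0$$
with respect to $P_\circ$. This density integrates to $1$, and $\|p-1\|_\infty\le C\xi$. Let $v^+$ and $v^-$ denote the positive and negative parts of $v$.

**Lemma A.3 (The robust parameter records the switches).** *There are constants $A_0,A_1,\mu_0>0$ such that, whenever $v^+$ is good, $P_{v,v_0}$ is $\mu_0$-regular and*
$$\|\theta^\star(P_{v,v_0})-\theta^\vartheta\|_2\le C\xi\delta,\qquad\text{where}\quad\vartheta=\frac1{A_1}\Big(A_0v_0-\gamma\sum_jv_j^+\Big).$$

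*Proof.* Write $P=P_{v,v_0}$ and $x=v^+$. Let $A=-\partial_2\ell(z_+;\theta^0)/(\lambda_0\epsilon)>0$, and set
$$A_0=2\lambda_0\epsilon q_+A,\qquad A_1=2q_+\big[\partial_2^2\ell(z_+;\theta^0)+\lambda_0\epsilon A^2(q_+/\sigma_0-1)\big]>0 .$$
Then $|\vartheta|\le C\tau$. We construct an approximate saddle point at $\omega'=(\theta^\vartheta,\lambda_0)$.

*Step 1: The adversary.* Put $q_z(\vartheta)=\exp\{(\ell_c-\ell(z;\theta^\vartheta))/(\lambda_0\epsilon)\}$, so that $q_z(0)=q_z$ on $I$. Let $x_0=v_0-q_+A\vartheta/\sigma_0$. With $w'$ from (S3), define
$$w=w^0+w'+x_0(\mathbf 1_{z_+}-\mathbf 1_{z_-})\ge0,\qquad U=\sum_zw_zg_z=U_0+r(x)+x_0r_0 .$$
We have $\|U-1\|_\infty\le C\xi$. Let $\nu(z)=w_zq_z(\vartheta)/Z$, where $Z$ is the normalizing constant. At $\omega'$,
$$f_\nu=e^{\ell_c/(\lambda_0\epsilon)}f_\circ U/Z .$$
Each anchor has $\nu$-mass at least $1/C$. The fixed vectors $u(z_\pm)$ are linearly independent, and the losses at $z_0$ and $z_+$ differ by at least $1/C$. So $(\omega',\nu)$ is $1/C$-nondegenerate.

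*Step 2: A dual certificate.* Define
$$G=1-\eta^2e(v^-)-\frac{\gamma\vartheta}{\lambda_0\epsilon}e(\mathbf 1)+\sum_\pm\big(q_{z_\pm}(\vartheta)-q_+\big)e_\pm .$$
On $J$, the second derivative of $q_z(\cdot)$ is $O(\xi)$. Taylor's formula, (7) and (S1) therefore give, for all $z\in I$,
$$\langle G,g_z\rangle=q_z(\vartheta)-\eta^2\langle e(v^-),g_z\rangle+O(\xi^2\delta^2).$$
By (S1), $\sum_zw_z\langle e_j,g_z\rangle=\langle e_j,U\rangle=x_j$, and every summand is nonnegative. If $v_j<0$, then $x_j=0$, so every summand vanishes. Hence
$$\langle G,g_z\rangle\le q_z(\vartheta)+O(\xi^2\delta^2)\ \text{ on }I,\qquad\langle G,g_z\rangle=q_z(\vartheta)+O(\xi^2\delta^2)\ \text{ if }w_z>0.\tag{10}$$

The last sum in $G$ equals $(q_+A\vartheta/\sigma_0)r_0+O(\tau^2)$, while $p-U=-r(v^-)+(v_0-x_0)r_0$. By the choice of $x_0$ and (S2),
$$\|p-U-(G-1)\|\le\|\eta^2e(v^-)-r(v^-)\|+C\sqrt\xi\,\tau+C\tau^2\le C\xi\delta .$$
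Also $\|G-1\|\le C\delta$, so $\|(U-1)(G-1)\|\le C\xi\delta$. Therefore
$$\|p-UG\|\le C\xi\delta .\tag{11}$$

*Step 3: The gap.* Write any $\nu''\in\mathcal P(I)$ as $\nu''(z)=w''_zq_z(\vartheta)/Z$. Put $U''=\sum_z w''_zg_z$ and $Y=U''/U-1$. Then $\|w''\|_1\le C$ and $|Y|\le C$. By (10),
$$\langle UG,Y\rangle=\langle G,U''-U\rangle\le C\xi^2\delta^2 .$$
Using $\log(1+Y)\le Y-Y^2/C$, $p\ge1/2$ and (11), we get
$$\mathbb E_P\log(f_{\nu''}/f_\nu)\le C\xi^2\delta^2+C\xi\delta\|Y\|-\|Y\|^2/C\le C\xi^2\delta^2 .$$
Lemma A.1 now gives $\mathcal L_P(\omega')-\mathcal L_P(\omega',\nu)\le C\xi^2\delta^2$.

*Step 4: The gradient.* By (10) and (11), the measure in (3) is
$$\tilde\nu(z)=w_z\langle p/U,g_z\rangle=w_z\big(q_z(\vartheta)+O(\xi\delta)\big).$$
Let $\chi_z(\vartheta)$ be any of $q_z(\vartheta)$, $q_z(\vartheta)\partial_1\ell(z;\theta^\vartheta)$ and $q_z(\vartheta)\log q_z(\vartheta)$. Then
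$$\sum_zw_z\chi_z(\vartheta)=\sum_zw^0_z\chi_z(0)+O(\xi\delta).\tag{12}$$
Indeed, $J$ has total weight $O(\xi)$, so replacing $\vartheta$ by $0$ there costs $O(\xi\tau)$. The function $\chi_{z_0}$ is constant. Since $\chi_{z_-}(\vartheta)=\chi_{z_+}(-\vartheta)$, the pair $z_\pm$ contributes a change of $O(\tau^2)$. Finally, $\sum_zw'_z\chi_z(0)=0$ by (S2) and (S3).

Equations (8) and (12) give $Z=1+O(\xi\delta)$ and $\partial_1\mathcal L_P(\omega',\nu)=O(\xi\delta)$. By (3),
$$\partial_\lambda\mathcal L_P(\omega',\nu)=\rho+\epsilon\langle p,\log(f_\circ U/Z)\rangle+\epsilon\sum_z\tilde\nu(z)\log q_z(\vartheta).$$
We have $\langle p-U_0,\log f_\circ\rangle=0$ and $\langle p-U_0,\log U\rangle=O(\xi\delta)$. Moreover,
$$\langle U_0,\log(U/U_0)\rangle=\langle1,U-U_0\rangle+O(\delta^2)=O(\xi\delta).$$
With (9) and (12), these give $\partial_\lambda\mathcal L_P(\omega',\nu)=O(\xi\delta)$.

For $\partial_2$, equation (7) shows that $J$ contributes $\gamma\sum_jx_j+O(\xi\delta)$, and $z_0$ contributes nothing. Put $\chi(\vartheta)=q_{z_+}(\vartheta)\partial_2\ell(z_+;\theta^\vartheta)$. Up to $O(\xi\delta)$, the pair $z_\pm$ contributes
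$$(w^0_{z_+}+x_0)\chi(\vartheta)-(w^0_{z_+}-x_0)\chi(-\vartheta)=2x_0\chi(0)+2\chi'(0)\vartheta+O(\xi\delta).$$
Here $\chi(0)=-\lambda_0\epsilon q_+A$ and $\chi'(0)=q_+\big(\partial_2^2\ell(z_+;\theta^0)-\lambda_0\epsilon A^2\big)$. So this contribution is $A_1\vartheta-A_0v_0+O(\xi\delta)$. The definition of $\vartheta$ gives $\partial_2\mathcal L_P(\omega',\nu)=O(\xi\delta)$.

Theorem 3.2 now shows that $\rho>\rho_{\min}(P)\ge0$, and that all minimizers of $\mathcal L_P(\cdot)$ are within $C\xi\delta$ of $\omega'$.

*Step 5: Regularity.* The minimax theorem gives a saddle point $(\omega^\star,\nu^\star)$ on $\Omega\times\mathcal P(I)$. By Lemma A.1, $\omega^\star$ minimizes $\mathcal L_P(\cdot)$ on $\Omega$, so by Step 4 it is interior to $\Omega$. Convexity and Lemma A.1 then make it a global saddle point.

Apply (1) with $\nu=\delta_{z_\pm}$, keeping only the point $z_\pm$ in the expectation. Since $P(z_\pm)\ge1/8$ and $f_{\nu^\star}(z_\pm)\le e^{\bar h}(\nu^\star(z_\pm)+\iota)$, we obtain
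$$\nu^\star(z_\pm)\ge\tfrac18e^{-\bar h-\bar c_0/\epsilon}-\iota\ge\tfrac1{16}e^{-\bar h-\bar c_0/\epsilon}.$$
This gives coverage. As in Proposition 3.3, $\tilde\nu^\star=\nu^\star$, so (3) gives $\mathbb E_{\nu^\star}\nabla_\theta\ell(\cdot;\theta^\star)=0$. By convexity, $\mathbb E_{\nu^\star}\ell(\cdot;\theta^\star)\le\mathbb E_{\nu^\star}\ell(\cdot;0)=\log2$. On the other hand, $\ell(z_+;\theta^\star)\ge\log2+1/C$. The variance is therefore at least $1/C$. Finally, $\lambda^\star\in[\lambda_0/2,2\lambda_0]$. ∎

### A.4 Moment matching

**Lemma A.4.** *For $\mu\le\mu_0$, we have $\mathcal R_n\ge L^{-4}n^{-1/2}/C$. If there is a switch system with $N\ge1$, then also $\mathcal R_n\ge L^{-7}\delta/C$.*

*Proof.* For the first claim, use the empty system with $v_0\in\{0,\tau\}$. The two laws have $\chi^2$-divergence $O(\xi/n)$, so the total variation distance between their $n$-fold products tends to zero. By Lemma A.3, their robust parameters differ by at least $\tau/C$. Le Cam's two-point bound proves the claim.

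For the second claim, take $v_0=0$ and $K=\lceil3\log_2n\rceil+2$. Let the $v_j$ be independent copies of $\frac\alpha2(\cos\frac\pi K-\cos T)$. Under prior 0, $T$ is uniform on $\{(2i+1)\pi/K\}_{0\le i<K}$. Under prior 1, it is uniform on $\{2i\pi/K\}_{0\le i<K}$.

Trigonometric polynomials of degree less than $K$ have equal averages on these two sets, so the priors have equal moments of order less than $K$. Under prior 0, $v_j\ge0$. Under prior 1, $v_j\le-\alpha/K^2$ with probability $1/K$. Since the means agree,
$$\mathbb E_1v_j^+-\mathbb E_0v_j^+=\mathbb E_1v_j^-\ge\alpha/K^3,\qquad\text{and so}\qquad|\mathbb E_1\vartheta-\mathbb E_0\vartheta|\ge\frac{\tau}{A_1K^3}.$$

We compare the two laws of the sample by changing one coordinate's prior at a time. Fix all coordinates except $v_j$, and let $\bar p\ge1/2$ be the density with $v_j=0$. The likelihood ratio of the sample is
$$\prod_{i=1}^n\Big(1+v_j\frac{r_j}{\bar p}(X_i)\Big)=\sum_{l=0}^nv_j^lE_l,$$
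where $E_l$ is the $l$-th elementary symmetric polynomial in the variables $(r_j/\bar p)(X_i)$. Under $\bar p$, these variables are independent and centered, with variance at most $8\eta^2$. Thus $\mathbb EE_l^2\le(8n\eta^2)^l$, and (S4) gives $\alpha^l\,\mathbb E|E_l|\le2^{-l}$.

Changing the prior of $v_j$ therefore changes the law of the sample by at most $2\sum_{l\ge K}2^{-l}$ in $L^1$. The total over $j$ is at most $N2^{2-K}\le n^{-2}$.

Take any estimator, projected onto $\Theta$, with worst-case risk $R$. The means of its second coordinate under the two mixtures differ by at most $Bn^{-2}$. By Lemma A.3 and (S3), each mean is within $R+C\xi\delta+Cn^{-2}$ of the corresponding mean of $\vartheta$. Hence
$$2R\ge\frac{L^{-4}\delta}{A_1K^3}-CL^{-8}\delta-Cn^{-2}\ge\frac{L^{-7}\delta}{C}.\qquad∎$$

### A.5 Switch systems from widths, and proof of Theorem 4.3

We use three published results.

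- *Optimal design* (Kiefer & Wolfowitz, 1960). For an $l$-dimensional space of functions on a finite set, there is a probability measure $\zeta_2$ on that set with $\|f\|_\infty^2\le l\int f^2d\zeta_2$ for all $f$ in the space.
- *Matrix Chernoff bound* (Tropp, 2012). Suppose independent positive semidefinite $l\times l$ matrices have norms at most $R$ and their means sum to $I$. Then their sum is $\succeq I/2$ except with probability at most $le^{-1/(8R)}$.
- *Paving* (Marcus et al., 2015). For $t\in(0,1)$, the indices of a symmetric matrix $T$ with zero diagonal can be split into $O(t^{-4})$ sets, each giving a principal submatrix of norm at most $t\|T\|_{\rm op}$.

**Lemma A.5.** *There is an absolute constant $C_1$ with the following property. If $m\ge L^{C_1}$ and $d_m:=d_m(k_0)\ge m/\sqrt n$, then there is a switch system with $N\ge m/L^{C_1}$ and $\delta=L^{-11}\sqrt{N/n}$.*

*Proof.* Since $d_m\le1$, we have $m\le\sqrt n$.

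*Step 1: Separated columns.* Choose a finitely supported $\zeta_1$ for which the width is at least $d_m/2$. Put $\phi_s=k_0(\cdot,s)/k_0(\cdot,s_0)$. Since $k_0\le1$, every $V\subset L^2(\zeta_1)$ of dimension at most $m$ satisfies $\sup_s\operatorname{dist}(\phi_s,V)\ge d_m/2$.

Choose $s_1,\dots,s_m$ so that the volume spanned by $1,\phi_{s_1},\dots,\phi_{s_m}$ is at least half its supremum. Each $\phi_{s_j}$ is then at distance at least $d_m/4$ from the span of the other $m$ vectors. Otherwise, replacing it would more than double the volume.

Let $\zeta_2$ be an optimal design for the span of these vectors on the support of $\zeta_1$. Set $\zeta=(\zeta_1+\zeta_2)/2$ and $J=\{(s_j,b_0)\}_{j=1}^m$, and let $\mathcal G=\operatorname{span}\{g_z:z\in I\}$. On points of type $b_0$, the anchor functions are constant and $g_{(s,b_0)}=\phi_s/(1+2\iota)$. The three anchor functions are linearly independent. Hence the $g_z$ form a basis of $\mathcal G$, and the dual basis $(e_z)$ in $\mathcal G$ satisfies
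$$1/C\le\|e_z\|\le C/d_m\qquad(z\in J).\tag{13}$$
The lower bound follows from $\langle e_z,g_z\rangle=1$. The design and the anchor masses also give $\|f\|_\infty\le C\sqrt m\,\|f\|$ for $f\in\mathcal G$.

*Step 2: Removing large eigenvalues.* Let $\mathsf H$ be the Gram matrix of $(e_z)_{z\in J}$. Deleting a set $T$ from $J$ replaces each remaining $e_z$ by its projection orthogonal to $\{e_z:z\in T\}$. This preserves (13). We choose $T$ by sampling, as in Nyström approximation (Alaoui & Mahoney, 2015).

Let $t=\operatorname{tr}\mathsf H$ and $\Lambda'=128L^2t/m$. Let $S=\sum_{z\in J} e_z\otimes e_z$, acting on the span of these vectors. Include each $z$ in $T$ independently with probability $\pi_z=\min(1,16L\|e_z\|^2/\Lambda')$. Then $\mathbb E|T|\le m/(8L)$. Consider
$$\tilde S=\Lambda'I+\sum_{z\in T}\pi_z^{-1}e_z\otimes e_z .$$
After conjugation by $(S+\Lambda'I)^{-1/2}$, its mean is $I$ and each random summand has norm at most $1/(16L)$. The deterministic summands can be split into pieces of that size. The Chernoff bound gives $\tilde S\succeq(S+\Lambda'I)/2$ except with probability $m/n^2$. By Markov's inequality, some such $T$ also has $|T|\le m/(4L)$.

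For $f$ orthogonal to all deleted vectors, this matrix inequality reads $\langle f,Sf\rangle\le\Lambda'\|f\|^2$. So the new Gram matrix has norm at most $\Lambda'$.

Repeat the deletion until a round fails to halve the trace. By (13), the trace starts below $Cn$ and stays above $1/C$ as long as $J$ is nonempty. So there are at most $2L$ rounds, which delete at most $m/2$ points. We keep the notation $J,\mathcal G,e_z,\mathsf H$ for the final objects. They satisfy
$$\Lambda:=\|\mathsf H\|_{\rm op}\le256L^2\operatorname{tr}\mathsf H/m .\tag{14}$$

*Step 3: Nearly orthogonal duals.* For $f=\sum_{z\in I}w'_zg_z\in\mathcal G$, consider the six linear functionals
$$w'_{z_+},\quad w'_{z_-},\quad\langle f,1\rangle,\quad\langle f,\log f_\circ\rangle,\quad\sum_z w'_zq_z\log q_z,\quad\sum_z w'_zq_z\partial_1\ell(z;\theta^0).$$
Let $\Pi$ project onto the orthogonal complement in $\mathcal G$ of their common kernel. It has rank at most six, so $\sum_{z\in J}\|\Pi e_z\|^2\le6\Lambda$. Let $\mathsf H'\preceq\mathsf H$ be the Gram matrix of the vectors $e'_z=e_z-\Pi e_z$.

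By (14), at least $m/(512L^2)$ diagonal entries of $\mathsf H$ lie in $[\Lambda/(512L^2),\Lambda]$. We thin these indices three times.

1. Keep the largest group whose diagonal entries lie in one interval $[h,(1+\xi^2)h]$, with $h\ge\Lambda/(512L^2)$.
2. Pave the off-diagonal part, whose norm is at most $\Lambda$, with $t=\xi^2h/\Lambda$. Keep the largest set.
3. Split that set into $\lceil6\Lambda/(\xi^2h)\rceil$ nearly equal parts. Keep one with $\sum\|\Pi e_z\|^2\le\xi^2h$.

Each operation loses at most a fixed power of $L$. For a suitable $C_1$, the resulting set $J_1$ has size $N\ge m/L^{C_1}$, and
$$\|\mathsf H'_{J_1J_1}-hI\|_{\rm op}\le3\xi^2h .$$

*Step 4: The switch system.* Index $J_1$ by $1,\dots,N$, and use its dual vectors as the $e_j$. Put
$$r_j=\sum_{i\in J_1}e'_i\,\big((\mathsf H'_{J_1J_1})^{-1}\big)_{ij},\qquad\eta=h^{-1/2},\qquad\alpha=\frac{L^{-11}}{\eta\sqrt n}.$$
All six functionals vanish on $r_j$, and $\langle e_i,r_j\rangle=\mathbf 1\{i=j\}$. Moreover,
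$$\|r(x)\|^2=x^\top(\mathsf H'_{J_1J_1})^{-1}x\le4\eta^2\|x\|_2^2,$$
$$\|r(x)-\eta^2e(x)\|\le C\xi^2\eta\|x\|_2+\eta^2\|\Pi e(x)\|\le C\xi\eta\|x\|_2 .$$
This proves (S2). By (13), $\eta\ge d_m/C\ge m/(C\sqrt n)$, so $\alpha m\le CL^{-11}$.

The coefficients of the $r_j$ on $J$ form the matrix $V=\mathsf H'_{JJ_1}(\mathsf H'_{J_1J_1})^{-1}$. It is the identity on $J_1$, and $\|V\|_{\rm op}\le2\Lambda/h\le CL^2$. Set $\bar w=0$ on $J_1$, which gives (S1). For $z\in J\setminus J_1$, set
$$\bar w_z=\alpha\Big|\sum_jV_{zj}\Big|+\alpha L\Big(\sum_jV_{zj}^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\|\bar w\|_1\le2\alpha L\sqrt{mN}\,\|V\|_{\rm op}\le C\xi$.

Let $w'$ be the coefficient vector of $r(x)$, where the $x_j$ are i.i.d. in $[0,\alpha]$. On $J_1$ it equals $x\ge0$. By Hoeffding's inequality, $|w'_z|\le\bar w_z$ for all $z\in J\setminus J_1$, except with probability $2me^{-2L^2}\le n^{-2}$. On this event, the relation $\sum_zw'_zq_z=\langle r(x),1\rangle=0$ gives $|w'_{z_0}|\le C\xi$. This proves (S3).

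Finally, $\delta=L^{-11}\sqrt{N/n}$, and $\|r(v)\|_\infty\le C\sqrt m\,\delta\le CL^{-11}$ on $[-\alpha,\alpha]^N$. This proves (S4). ∎

*Proof of Theorem 4.3.* Let $m_*$ be the least $m\ge1$ with $d_m(k_0)<m/\sqrt n$. Then $\Phi_n\le2m_*/n$. If $m_*\le L^{C_1}+1$, the first claim of Lemma A.4 gives the lower bound. Otherwise, apply Lemma A.5 with $m=m_*-1$, followed by the second claim of Lemma A.4.

For the upper bound, let $T=2|\mathcal A|^2$ be the number of types. Approximating separately on each type gives $d_{Tm}(k)\le d_m(k_0)$. Also $\mathcal N_n(k)\le T\mathcal N_n(k_0)$. Now apply Theorem 4.1. ∎

### A.6 Proof of Theorem 5.1

**Part (a).** By Theorem 4.3, it suffices to show that $d_m(k_0)\asymp m^{-1/2-p/D}$. Fix an integer $l>p+D$. Off the diagonal, the derivatives of $k_0(s,s')=e^{-\|s-s'\|_2^p/\epsilon}$ of order $l$ are $O(\|s-s'\|_2^{p-l})$.

For the upper bound we use the adaptive partition of Birman & Solomyak (1967). Given $\zeta$, start with dyadic cubes of side $h$. Split a cube $Q$ of side $h_Q$ whenever $\zeta(Q)h_Q^p>h^{D+p}$. At most $t^ph^{-D-p}$ cubes of side $t$ are split, so the final partition has $O(h^{-D})$ cubes.

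On each cube, $k_0(\cdot,s')$ is within $Ch_Q^p(1+\operatorname{dist}(s',Q)/h_Q)^{p-l}$ of a polynomial of degree less than $l$. Use Taylor's formula when $\operatorname{dist}(s',Q)\ge h_Q$, and the constant $1$ otherwise. Summing over the cubes of each side length, the squared $L^2(\zeta)$ error is at most
$$Ch^{D+p}\sum_Qh_Q^p\big(1+\operatorname{dist}(s',Q)/h_Q\big)^{2(p-l)}\le Ch^{D+2p}.$$
Taking $h\asymp m^{-1/D}$ gives the upper bound.

For the lower bound, take a real $\phi\in C_c^\infty((0,1)^D)$ of unit $L^2$ norm whose moments of order less than $l$ vanish. The Fourier transform of $\|\cdot\|_2^p$ gives
$$E:=\iint\phi(s)\|s-s'\|_2^p\phi(s')\,ds\,ds'=\frac{C_{D,p}}{\Gamma(-p/2)}\int|\hat\phi(t)|^2\|t\|_2^{-D-p}dt,$$
where $C_{D,p}>0$ and $\Gamma$ is Euler's function. Thus $E\ne0$ when $p$ is not an even integer.

Place $L^2$-normalized copies $\phi_i$ at scale $h$ on a lattice of spacing $Rh$. Let $\mathsf T$ be the integral operator with kernel $k_0$. The vanishing moments give
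$$\langle\phi_i,\mathsf T\phi_i\rangle=-h^{D+p}\big(E/\epsilon+O(h^p)\big),\qquad|\langle\phi_i,\mathsf T\phi_j\rangle|\le Ch^{D+p}(R\|i-j\|_2)^{p-l}\quad(i\ne j).$$
For a large constant $R$ and small $h$, the absolute off-diagonal row sums are at most half the absolute diagonal entries. Choose $h\asymp m^{-1/D}$ so that there are at least $2m$ copies. Then the singular values satisfy $\sigma_{2m}(\mathsf T)\ge m^{-1-p/D}/C$.

By convergence of Riemann sums, the same holds on $L^2(\zeta)$ when $\zeta$ is uniform on a sufficiently fine grid. For any $V$ of dimension at most $m$,
$$\sup_{s'}\operatorname{dist}(k_0(\cdot,s'),V)^2\ge\|(I-\Pi_V)\mathsf T\|_{\rm HS}^2\ge m\,\sigma_{2m}(\mathsf T)^2\ge m^{-1-2p/D}/C .$$

**Part (b).** For even $p$, the function $k_0(\cdot,s')$ is entire, and it is bounded on each fixed polydisc uniformly in $s'$. By Cauchy's estimates, its Taylor polynomial of degree $O(\log n)$ has uniform error at most $1/n$. Thus $\Phi_n=O((\log n)^D/n)$, and Theorem 4.3 applies.

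**Parts (c) and (d).** For $0<p\le2$, the kernel $k_0$ is positive semidefinite on Hilbert space by Schoenberg's theorem. So is $k=k_0\cdot(\iota+(1-\iota)\mathbf 1\{b=b'\})$. Theorem 4.1 gives the upper bound in (c).

For the lower bounds, let $\mathbf i_0,\dots,\mathbf i_N$ be coordinate vectors. In (c), take $N=\lfloor\sqrt n\rfloor$ and $a=N^{-1/2}$. In (d), take $N=n$ and $a=\xi$. Let $s_0=\mathbf i_0$, and let $\zeta$ be uniform on $\{\pm\mathbf i_j:1\le j\le N\}$. Let $J$ consist of the points $(s_\sigma,b_0)$, where $s_\sigma=a\sum_{j\ge1}\sigma_j\mathbf i_j$ and $\sigma\in\{\pm1\}^N$. In both cases,
$$k_0(s_0,s_0)=1,\qquad k_0(\pm\mathbf i_j,s_0)=k_0(s_0,s_\sigma)=K_2,\qquad k_0(\pm\mathbf i_j,s_\sigma)=K_1(1\pm t\sigma_j),$$
where $K_2<1$ is constant, $K_1\to K_2$ and $t\asymp a$.

It follows that $g_\sigma=\bar g+\frac12\sum_j\sigma_jr_j$. Here $\bar g$ does not depend on $\sigma$, and
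$$r_j=\frac{2tK_1}{(1+2\iota)K_2}\big(\mathbf 1_{(\mathbf i_j,b_0)}-\mathbf 1_{(-\mathbf i_j,b_0)}\big).$$
The $r_j$ are mutually orthogonal, with common norm $\eta\asymp a/\sqrt N$. They are also orthogonal to $\bar g$, to $\log f_\circ$ and to the anchor functions.

The anchor functions are constant on type $b_0$, whereas $\bar g$ differs by $(K_1/K_2-K_2)/(1+2\iota)\ge1/C$ between the points $(\pm\mathbf i_j,b_0)$ and $z_0$. So the component $\bar g^\perp$ of $\bar g$ orthogonal to the anchor functions has norm at least $1/C$. Put
$$e_j=\frac{r_j}{\eta^2}+\frac{\bar g^\perp}{2\|\bar g^\perp\|^2},\qquad\text{so that}\qquad\langle e_j,g_\sigma\rangle=\mathbf 1\{\sigma_j=1\}.$$

Take $\alpha=\xi$, and let $\bar w$ put mass $\alpha$ on $\sigma=(-1,\dots,-1)$. Then (S1) holds. So does (S2), because $\|r(x)-\eta^2e(x)\|\le C\eta^2\sqrt N\|x\|_2\le Ca\eta\|x\|_2$ and $a\le\xi$.

For $x\in[0,\alpha]^N$, let $\bar w+w'$ be $\alpha$ times the product law with $\Pr(\sigma_j=1)=x_j/\alpha$. Then $\sum w'_\sigma g_\sigma=r(x)$ and $\sum w'_\sigma=0$. Since $q_\sigma$, and hence $\partial_1\ell$ at $\theta^0$, does not depend on $\sigma$, (S3) follows.

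Finally, $\eta\alpha\sqrt n=O(\xi)$ and $\|r(v)\|_\infty\le Ca\xi$. We have $\delta\asymp\xi n^{-1/4}$ in (c) and $\delta\asymp\xi^2$ in (d), so (S4) holds. Lemma A.4 completes the proof. ∎
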